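# A Short Proof of the Selection Guarantees for Multiple-Stage OCMT in Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Yang, Zhang and Zhou (2024) state that their multiple-stage One-Covariate-at-a-time Multiple Testing (OCMT) procedure stops within $p^*$ stages, finds all $p^*$ signals of an additive model, and admits no noise variable. We give a short proof based on one orthonormal basis, one concentration inequality and one union bound. If the number of pseudo-signals is bounded, or if no signal is hidden, it yields their theorem under its own assumptions, with smaller error probabilities. In the remaining case the theorem is false as stated, and we give a counterexample. Our proof covers that case once a variance bound, used tacitly in the original argument, is assumed.

**Keywords:** One covariate at a time, multiple testing, additive model, hidden signal.

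***JEL classification:*** C12, C14, C52.

## 1 Introduction

Marginal screening is a cheap way to select regressors from a large pool, but it overlooks signals whose net effects cancel. The OCMT procedure of Chudik, Kapetanios and Pesaran (2018) recovers such signals in linear models by repeating the screening with the selected variables as controls. Su, Yang, Zhang and Zhou (2024, SYZZ hereafter) extend it to nonparametric additive models. Their main result, Theorem 3.1, bounds the number of stages and the true positive, false positive and false discovery rates. Its proof, the only one we know of, rests on thirteen lemmas and two propositions.

This paper shortens that proof in three ways. First, we write the test statistic as a drop in the residual sum of squares and compute it in an orthonormal basis. Each test is then decided by the length of a single sample mean, and the first stage needs no separate treatment. Second, we bound that mean as a vector, rather than coordinate by coordinate. Third, we control in advance all tests whose controls lie in a fixed family of bounded size. A deterministic induction then replaces the chain of conditional probabilities in SYZZ. The only outside results used for the theorem are textbook properties of B-splines and the scalar Bernstein inequality for martingales.

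The theorem cannot be proved over its whole stated range, because it is false on part of that range. The precise position is as follows.

- If the number $p^{**}$ of pseudo-signals is bounded, or if there are no hidden signals, we prove all four conclusions with no extra assumption. All error probabilities are $O(\exp(-n^c))$. This includes the stated bound on the true positive rate, for which the original proof leaves an additional term $n^{-M}$.
- For every positive growth exponent of $p^{**}$ that SYZZ allow, we construct a model with a hidden signal that satisfies their assumptions and violates their claims on false positives and false discoveries.
- The missing hypothesis is a variance bound used without justification in the proof of their Lemma A.10. Under that bound we obtain everything their proof arrives at. Under a slightly stronger one we also obtain the exponential rate.

Several ingredients come from earlier work. Wahl (2014) studies variable selection in additive models through norms of projections. The fact that some omitted signal always has a large conditional effect is Lemma A.7 of SYZZ, and our proof of it is the eigenvalue argument familiar from greedy regression; see Das and Kempe (2011). For a related linear procedure, Kapetanios, Sarafidis and Ventouri (2026) also use deterministic families of control sets. Their $\ell_1$ condition on projection coefficients for growing families is similar in spirit to our variance bound.

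Section 2 describes the setting, Section 3 states the results, and Section 4 concludes. Appendix A contains two lemmas and Appendix B the remaining proofs.

*Notation.* For random variables, $\langle g,h\rangle=E(gh)$, $\|h\|^2=Eh^2$, and $\|h\|_\infty$ is the supremum norm. The Euclidean norm of a vector and the Frobenius norm of a matrix are written $|\cdot|$, and $\|\cdot\|_{\rm op}$ is the spectral norm. $E_n$ is the sample mean. The positive constants $c$ and $C$ may change between occurrences. We write $x\lesssim y$ for $x\le Cy$, $x\propto y$ for $x\lesssim y\lesssim x$, and $x\ll y$ for $x=o(y)$. Constants do not depend on $n$ or on the covariates involved, and $n$ is always sufficiently large.

## 2 The Model and the Procedure

This section restates the framework of SYZZ in terms of projections.

### 2.1 The Model

The candidate regressors are $X=(X_1,\dots,X_{p_n})$, and
$$Y=f+\varepsilon,\qquad f=\sum_{j=1}^{p^*}f_j^*(X_j),\qquad Ef_j^*(X_j)=0. \tag{2.1}$$
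The distribution of $(Y,X)$ may depend on $n$. Let $\Lambda^d$ be the Hölder class of smoothness $d>1$ on $[0,1]$, with a fixed Hölder constant.

Let $\psi=(\psi_1,\dots,\psi_m)'$, with $m=m_n$, be the B-splines of a fixed order at least $d$ on quasi-uniform knots. We use three standard facts (de Boor, 2001).

- The $\psi_k$ are nonnegative, sum to one, and have supports of length $O(1/m)$.
- $\int_0^1(\beta'\psi)^2\propto|\beta|^2/m$ uniformly in $\beta$.
- Every function in $\Lambda^d$ is within $Cm^{-d}$ of a spline in the supremum norm.

Put $\phi_l=\psi(X_l)-E\psi(X_l)$, and let $V_l$ be the span of its entries. Each $g\in V_l$ equals $\beta'\phi_l$ for some $\beta$ whose entries sum to zero. Under Assumption 3 below,
$$\|g\|^2=\min_{x\in\mathbb R}\|(\beta-x\mathbf 1)'\psi(X_l)\|^2\propto|\beta|^2/m,\qquad \|g\|_\infty\le2|\beta|\lesssim\sqrt m\,\|g\|. \tag{2.2}$$
For an index set $Z$, let $H_Z$ be the span of the constants and the spaces $V_j$, $j\in Z$. Let $\Pi_Z$ be the $L^2$ projection onto $H_Z$.

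### 2.2 Signals, Pseudo-signals, and Noises

Define the net effects and the reference rate by
$$\theta_{l,Z}=\|E(Y-\Pi_ZY\mid X_l)\|,\qquad \theta_l=\theta_{l,\emptyset},\qquad r_n=(m\log m/n)^{1/2}.$$
The signals have indices in $S^*=\{1,\dots,p^*\}$. Any other variable is either a *noise variable*, with $\theta_l\lesssim r_n$, or one of $p^{**}$ *pseudo-signals*, with $\theta_l\gg r_n$. Let $A$ be the index set of the signals and pseudo-signals.

At the start of their proof, SYZZ specify that $\theta_l\gg r_n$ means $\theta_l\gtrsim\kappa_nr_n$, with $\kappa_n$ as in Assumption 8. Likewise, "no hidden signals" means that every signal satisfies this bound. We only need a set $A_0\subseteq A$ such that
$$|A\setminus A_0|=O(1),\qquad \theta_l\gtrsim\kappa_nr_n\ \text{ for }l\in A_0.$$
The set of pseudo-signals qualifies, and so does $\emptyset$ when $p^{**}$ is bounded. When there are no hidden signals we include $S^*$ in $A_0$. The family
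$$\mathcal Z=\{\emptyset\}\cup\{Z:A_0\subseteq Z\subseteq A\}$$
is deterministic and has boundedly many members.

### 2.3 The Test Statistic and the Stages

Let $\hat R(Z)=\min_{h\in H_Z}E_n(Y-h)^2$. SYZZ demean the response and the splines, and form the Wald statistic for the block of $X_l$ given the controls $Z$. By partitioned regression, it equals
$$\hat{\mathcal X}_{l,Z}=n\,\frac{\hat R(Z)-\hat R(Z\cup\{l\})}{\hat R(Z\cup\{l\})}, \tag{2.3}$$
where we set $0/0=0$. Starting from $S_{(0)}=\emptyset$, the procedure computes
$$S_{(k)}=S_{(k-1)}\cup\{l\notin S_{(k-1)}:\hat{\mathcal X}_{l,S_{(k-1)}}>\varsigma_n\}.$$
It ends at $\hat k_s=\min\{k:S_{(k+1)}=S_{(k)}\}$ and returns $\hat S=S_{(\hat k_s)}$. Its performance is measured by
$$\mathrm{TPR}_n=\frac{|\hat S\cap S^*|}{p^*},\qquad \mathrm{FPR}_n=\frac{|\hat S\setminus S^*|}{p_n-p^*},\qquad \mathrm{FDR}_n=\frac{|\hat S\setminus A|}{|\hat S|+1}.$$

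### 2.4 Basic Assumptions

The following are the hypotheses of Theorem 3.1 in SYZZ, numbered as there but without primes.

**Assumption 1.** The $n$ observations are i.i.d., and $E(\varepsilon\mid X)=0$.

**Assumption 2.** $p^*\ge1$ is fixed, $p_n\propto n^{B_p}$ and $p^{**}\lesssim n^{B_{p^{**}}}$, where $0\le B_{p^{**}}<\min\{B_p,(1-3B_m)/2\}$.

**Assumption 3.** Each $X_l$ has a density on $[0,1]$ with values in $[c,C]$.

**Assumption 4.** For some $s>0$ and all $t>0$, $\Pr(|\varepsilon|>t)\le C\exp(-ct^s)$.

**Assumption 5.** All the functions $f_j^*$ and $E(Y\mid X_l=\cdot)$ lie in $\Lambda^d$.

**Assumption 6.** $\|f_j^*\|_\infty\le C$ and $E(\varepsilon^2\mid X)\le C$.

**Assumption 7.** $m\propto n^{B_m}$, where $1/(1+2d)<B_m<1/3$.

**Assumption 8.** $\varsigma_n\propto\kappa_nm\log m$, where $\kappa_n\to\infty$ no faster than a small power of $\log n$.

**Assumption 9.** $\|f_j^*(X_j)\|\gtrsim\kappa_nr_n$ for $j\in S^*$.

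**Assumption 10.** For every $l$ and all $g_j\in V_j$, $j\in A\cup\{l\}$, we have $\|\sum_jg_j\|^2\propto\sum_j\|g_j\|^2$.

**Assumption 11.** $\theta_{l,Z}\lesssim r_n$ whenever $l\notin A$ and $Z\subseteq A$.

SYZZ treat the error variances as positive constants, so we take $E\varepsilon^2\ge c$ throughout. They state Assumption 10 by requiring the Gram matrix of the centered splines to have eigenvalues of order $1/m$. Centered B-splines sum to zero, so this must be read on coefficient vectors with zero block sums. By (2.2), it is then equivalent to the form above.

## 3 The Multiple-Stage Procedure

We first study one test, then state the main theorem, and finally turn to the counterexample.

### 3.1 The Asymptotic Properties of a Single Test

Fix $Z\subseteq A$ and $l\notin Z$. Let the column vector $a$ be an orthonormal basis of $H_Z$, and extend it by a vector $b$ to an orthonormal basis of $H_{Z\cup\{l\}}$. Thus $b$ has at most $m$ entries. Put
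$$\rho_Z=f-\Pi_Zf,\qquad u=Y-\Pi_ZY=\rho_Z+\varepsilon,\qquad \Delta_{l,Z}=|E(bu)|=\|\Pi_{Z\cup\{l\}}\rho_Z\|.$$
On this scale the threshold is $t_n=(\varsigma_n/n)^{1/2}\propto\kappa_n^{1/2}r_n$, so
$$r_n\ll t_n\ll\kappa_nr_n. \tag{3.1}$$
The sampling error of $E_n(bu)$ depends on $\Sigma_{l,Z}=E(\rho_Z^2\,bb')$. For $\gamma\in[0,1]$, consider the following condition.

**Condition V($\gamma$).** For all $Z\in\mathcal Z$ and $l\notin Z$,
$$\operatorname{tr}\Sigma_{l,Z}\lesssim m,\qquad\|\Sigma_{l,Z}\|_{\rm op}\lesssim m^{1-\gamma}. \tag{3.2}$$

Condition V(1) holds whenever the $\rho_Z$ are uniformly bounded. Condition V(0) is the trace bound alone, and the original proof relies on it. Indeed, let $U=\phi_l-\Pi_Z\phi_l$. The proof of Lemma A.10 in SYZZ applies Bernstein's inequality to each entry of $U\rho_Z$ with variance $O(1/m)$. By (2.2) and Assumption 10, $b=LU$ with $\|L\|_{\rm op}^2\lesssim m$, so those variance bounds imply V(0).

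The first proposition reduces the test to the number $\Delta_{l,Z}$.

**Proposition 3.1.** *Let Assumptions 1–11 hold, and fix $Z\subseteq A$ and $l\notin Z$.*

*(i) There are constants $c_0,C_0>0$ such that, with probability at least $1-C\exp(-n^c)$,*
$$|E_n(bu)|\le c_0t_n\ \Rightarrow\ \hat{\mathcal X}_{l,Z}\le\varsigma_n,\qquad |E_n(bu)|\ge C_0t_n\ \Rightarrow\ \hat{\mathcal X}_{l,Z}>\varsigma_n. \tag{3.3}$$

*(ii) If (3.2) holds for this pair $(l,Z)$, then*
$$\Pr\big(|E_n(bu)-E(bu)|>c_0t_n/2\big)\le\exp(-c\kappa_nm^\gamma\log m)+C\exp(-n^c).$$

The second proposition is deterministic. It shows on which side of $t_n$ the relevant values of $\Delta_{l,Z}$ fall.

**Proposition 3.2.** *Let Assumptions 1–11 hold, and let $Z\subseteq A$.*

*(i) If $l\notin Z$, and either $l\notin A$ or $S^*\subseteq Z$, then $\Delta_{l,Z}\lesssim r_n$.*

*(ii) If $l\in A_0$, then $\Delta_{l,\emptyset}\gtrsim\kappa_nr_n$.*

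*(iii) If $S^*\not\subseteq Z$, then $\Delta_{j,Z}\gtrsim\kappa_nr_n$ for some $j\in S^*\setminus Z$.*

### 3.2 The Main Theorem

**Theorem 3.1.** *Let Assumptions 1–11 hold. Suppose that (a) $p^{**}$ is bounded, or (b) there are no hidden signals, or (c) Condition V($\gamma$) holds for some $\gamma>0$. Then, with $e_n=C\exp(-n^c)$,*
$$\Pr\big(\hat k_s\le p^*\ \text{ and }\ S^*\subseteq\hat S\subseteq A\big)\ge1-e_n. \tag{3.4}$$
*Consequently:*

*(i) $\Pr(\hat k_s>p^*)\le e_n$;*

*(ii) $E(\mathrm{TPR}_n)\ge1-e_n$;*

*(iii) $E(\mathrm{FPR}_n)\le p^{**}/(p_n-p^*)+e_n$;*

*(iv) $\Pr(\mathrm{FDR}_n\ne0)\le e_n$, so $\mathrm{FDR}_n\to0$ in probability.*

*Under Assumptions 1–11 and Condition V(0), the same statements hold with $e_n=n^{-M}$ for every fixed $M$.*

In cases (a)–(c), parts (i)–(iv) imply the corresponding parts of Theorem 3.1 in SYZZ. The last sentence gives the bounds that their proof reaches, under the variance bound that it uses.

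### 3.3 Diverging $p^{**}$

Although $f$ is bounded, its projection on $p^{**}$ covariates can be of order $\sqrt{p^{**}}$ on a rare event. The residualized splines of a noise variable can be large on the same event. Assumption 10 restricts only second moments and does not exclude this.

**Proposition 3.3.** *Take equally spaced knots, and any exponents and threshold permitted by Assumptions 2, 7 and 8 with $B_{p^{**}}>0$. There are models with $p^*=2$ satisfying Assumptions 1–11 in which, with probability at least $1/16-o(1)$, all pseudo-signals and all noise variables are selected.*

In these models $\liminf E(\mathrm{FPR}_n)\ge1/16$ although $p^{**}/(p_n-p^*)\to0$, and $\mathrm{FDR}_n$ does not tend to zero in probability. Parts (iii) and (iv) of the theorem in SYZZ therefore need an additional hypothesis for every $B_{p^{**}}>0$. Proposition 3.3 plays no role in the proof of Theorem 3.1.

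## 4 Conclusion

The guarantees for multiple-stage OCMT follow from a population gap and a deviation bound for one vector mean. The assumptions of SYZZ always provide the gap. They provide the deviation bound unless hidden signals occur together with a diverging number of pseudo-signals, in which case a further condition is required. We have not determined whether parts (i) and (ii) alone survive in that case without one.

# Appendix

Put $D=(|A|+1)m$ and $3\eta=1/2-B_m-B_{p^{**}}$. Assumptions 2 and 7 give $\eta>0$ and
$$D\lesssim n^{1/2-3\eta},\qquad m^{-d}\ll(m/n)^{1/2}. \tag{A.1}$$
Let $Z\subseteq A$ and $l\notin Z$. The space $H_{Z\cup\{l\}}$ has dimension at most $D$. By (2.2), the Cauchy–Schwarz inequality and Assumption 10, its elements satisfy $\|h\|_\infty\lesssim\sqrt D\,\|h\|$. Applying this to unit linear combinations of the basis and to $\Pi_Zf$ gives the pointwise bound
$$|a|^2+|b|^2+\rho_Z^2\lesssim D. \tag{A.2}$$

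## A Technical Lemmas

We use Bernstein's inequality for martingales (Freedman, 1975). If martingale differences satisfy $|d_k|\le L$, and their conditional variances sum to at most $V$, then
$$\Pr\Big(\sum_kd_k\ge x\Big)\le\exp\{-x^2/(2V+2Lx)\}\qquad(x>0).$$
Up to constants, the next lemma is a special case of the inequality of Talagrand (1996). We prove it directly by the standard device of stopping the squared norm.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. copies of a centered random vector $\xi$ with $|\xi|\le K$ and $\|E\xi\xi'\|_{\rm op}\le v$. If $t>0$ and $nt^2\ge2E|\xi|^2$, then*
$$\Pr(|E_n\xi|>t)\le\exp\Big\{-\frac{nt^2}{64(v+K^2/n+Kt)}\Big\}.$$

**Proof.** Let $T=nt$ and $G_k=\xi_1+\dots+\xi_k$. Let $\tau$ be the first $k$ with $|G_k|>T$. The martingale differences
$$d_k=\mathbf 1(\tau\ge k)\big(2G_{k-1}'\xi_k+|\xi_k|^2-E|\xi|^2\big)$$
are bounded by $2TK+K^2$. Their conditional variances sum to at most $8nvT^2+2nK^2E|\xi|^2\le(8nv+K^2)T^2$. If $|G_n|>T$, then $\tau\le n$ and $\sum_{k\le n}d_k=|G_\tau|^2-\tau E|\xi|^2\ge T^2/2$. Apply Bernstein's inequality with $x=T^2/2$. ∎

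**Lemma A.2.** *In cases (a) and (b) of Theorem 3.1, Condition V($\gamma$) holds for some $\gamma>0$.*

**Proof.** Since $Ebb'=I$, we have $\|\Sigma_{l,Z}\|_{\rm op}\le\|\rho_Z\|_\infty^2$. As $\rho_\emptyset=f$ is bounded, we may assume $Z\ne\emptyset$.

In case (b), $Z\supseteq S^*$. Choose $\tilde f\in H_Z$ with $\|f-\tilde f\|_\infty\lesssim m^{-d}$. Then $\rho_Z=(I-\Pi_Z)(f-\tilde f)$ has supremum norm $O(\sqrt D\,m^{-d})=o(1)$ by (A.1). Thus V(1) holds.

In case (a), $D\propto m$, so (A.2) gives $\operatorname{tr}\Sigma_{l,Z}\lesssim m\|\rho_Z\|^2\lesssim m$. It remains to show that $\|\Pi_Zf\|_\infty^2\lesssim m^{1-\gamma}$. We use a Neumann series, a common way to bound the entries of an inverse matrix.

Stack the vectors $\phi_j$, $j\in Z$, into $\phi$, which takes values in the space of vectors with zero block sums. On that space, (2.2) and Assumption 10 place the eigenvalues of $mE\phi\phi'$ in a fixed interval $[B_1,B_2]$ with $0<B_1<B_2$. Hence $\Pi_Zf=\beta'\phi$, where
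$$\beta=\sum_{k\ge0}Q^kx,\qquad Q=I-\frac m{B_2}E\phi\phi',\qquad x=\frac m{B_2}E(\phi f).$$
The absolute entries of $\phi$ have means $O(1/m)$ and sum to at most $2|Z|$. So the entries of $x$ are bounded, and the absolute row sums of $Q$ are at most a constant $L$. With $\lambda=1-B_1/B_2$, every entry of $Q^kx$ is therefore bounded by a constant times
$$\min\{L^k,\lambda^k\sqrt m\}\le(L^\gamma\lambda^{1-\gamma})^k\,m^{(1-\gamma)/2}.$$
Choose $\gamma\in(0,1)$ with $L^\gamma\lambda^{1-\gamma}<1$ and sum over $k$. This gives $|\beta'\phi|\le2|Z|\max_i|\beta_i|\lesssim m^{(1-\gamma)/2}$. ∎

## B Proofs of the Main Results

**Proof of Proposition 3.1.** Let $\bar u=\rho_Z+\varepsilon\mathbf 1(|\varepsilon|\le\sqrt m)$. By Assumptions 4 and 7, $\|u-\bar u\|\le1/n$, and $u=\bar u$ at all sample points with probability at least $1-C\exp(-n^c)$. Replacing $u$ by $\bar u$ thus changes $E(au)$, $E(bu)$ and $Eu^2$ by $O(1/n)$; for the first two, use Bessel's inequality. By (A.2), the vector $w=(a',b',\bar u)'$ satisfies $|w|^2\lesssim D$.

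(i) Put $\delta=n^\eta(D/n)^{1/2}$. Let $y$ be one of $a$, $b$, $\bar u$, and let $k$ be its dimension. View $\xi=wy'-E(wy')$ as a vector. Then $|\xi|\lesssim D$ and $E|\xi|^2\lesssim Dk$. Lemma A.1, with $t=\delta\sqrt k$, $K=CD$ and $v=CDk$, gives
$$|E_n(wy')-E(wy')|\le\delta\sqrt k$$
except with probability $\exp(-cn^{2\eta})$. We work on the event where these three bounds hold and $u=\bar u$ in the sample.

Let $\hat G$ be the sample Gram matrix of $(a',b')'$. Its expectation is $I$, and $E(au)=0$. Therefore
$$|\hat G-I|\le\delta\sqrt D\le\tfrac12,\qquad|\hat G_{ba}|\le\delta\sqrt m,\qquad|E_n(au)|\le2\delta,\qquad E_nu^2=Eu^2+o(1).$$
Since $Y-u\in H_Z$, we may replace $Y$ by $u$ in both regressions in (2.3). Partitioned regression gives
$$\hat R(Z)=E_nu^2-E_n(au)'\hat G_{aa}^{-1}E_n(au)=Eu^2+o(1)\propto1$$
and
$$\hat R(Z)-\hat R(Z\cup\{l\})=z'(\hat G^{-1})_{bb}\,z,\qquad z=E_n(bu)-\hat G_{ba}\hat G_{aa}^{-1}E_n(au).$$
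The quadratic form lies between $\frac23|z|^2$ and $2|z|^2$. Moreover, by (A.1),
$$|z-E_n(bu)|\le4\delta^2\sqrt m\lesssim n^{-\eta}(m/n)^{1/2}\ll t_n.$$
Finally, $\hat{\mathcal X}_{l,Z}>\varsigma_n$ holds exactly when the quadratic form exceeds $\varsigma_n\hat R(Z)/(n+\varsigma_n)\propto t_n^2$. This proves (3.3).

(ii) Take $\xi=b\bar u-E(b\bar u)$, so that $|\xi|\lesssim D$. Since $E(\bar u^2\mid X)\le2\rho_Z^2+C$, (3.2) gives $E|\xi|^2\lesssim m\ll nt_n^2$ and $\|E\xi\xi'\|_{\rm op}\lesssim m^{1-\gamma}$. Apply Lemma A.1 with $t=c_0t_n/4$. As $D\le\sqrt n$,
$$\Pr(|E_n\xi|>c_0t_n/4)\le\exp\Big\{-\frac{c\,\varsigma_n}{m^{1-\gamma}+\sqrt{\varsigma_n}}\Big\}\le\exp(-c\kappa_nm^\gamma\log m)+\exp(-c\sqrt{\varsigma_n}).$$
Passing from $\bar u$ back to $u$ completes the proof. ∎

**Proof of Proposition 3.2.** For $j\in S^*$, choose $g_j\in V_j$ within $Cm^{-d}$ of $f_j^*(X_j)$, and put $\tilde f=\sum_jg_j$. By (A.1) and Assumption 9, $\|f-\tilde f\|\ll r_n$ and $\|g_j\|\gtrsim\kappa_nr_n$.

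(i) If $S^*\subseteq Z$, then $\Delta_{l,Z}\le\|\rho_Z\|\le\|f-\tilde f\|$. If $l\notin A$, write $\Pi_{Z\cup\{l\}}u=g+h$ with $g\in V_l$ and $h\in H_Z$. Assumption 10 gives $\|g\|\lesssim\Delta_{l,Z}$. Since $u\perp H_Z$, Assumption 11 gives
$$\Delta_{l,Z}^2=\langle u,g\rangle\le\theta_{l,Z}\|g\|\lesssim r_n\Delta_{l,Z}.$$

(ii) By Assumption 5, $\Delta_{l,\emptyset}=\|\Pi_{\{l\}}E(Y\mid X_l)\|\ge\theta_l-Cm^{-d}\gtrsim\kappa_nr_n$.

(iii) Let $J=S^*\setminus Z$ and $\tilde\rho=\tilde f-\Pi_Z\tilde f$. For $j\in J$, the $V_j$-component of $\tilde\rho$ is $g_j$. Assumption 10 and $\tilde\rho\perp H_Z$ give
$$c\sum_{j\in J}\|g_j\|^2\le\|\tilde\rho\|^2=\sum_{j\in J}\langle\tilde\rho,g_j\rangle\le\sum_{j\in J}\|\Pi_{Z\cup\{j\}}\tilde\rho\|\,\|g_j\|.$$
So $\|\Pi_{Z\cup\{j\}}\tilde\rho\|\ge c\|g_j\|$ for some $j\in J$. For this $j$, $\Delta_{j,Z}\ge c\|g_j\|-\|f-\tilde f\|\gtrsim\kappa_nr_n$. ∎

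**Proof of Theorem 3.1.** By Lemma A.2 we may assume V($\gamma$), with $\gamma>0$ in cases (a)–(c). Let $\mathcal E$ be the event that (3.3) and $|E_n(bu)-E(bu)|\le c_0t_n/2$ hold for all $Z\in\mathcal Z$ and $l\notin Z$. There are $O(p_n)$ such pairs, so Proposition 3.1 gives
$$\Pr(\mathcal E^c)\lesssim p_n\exp(-c\kappa_nm^\gamma\log m)+p_n\exp(-n^c).$$
Since $p_n$ and $m$ are of polynomial order and $\kappa_n\to\infty$, it follows that $\Pr(\mathcal E^c)\le e_n$, both for $\gamma>0$ and for $\gamma=0$.

Now argue on $\mathcal E$. By (3.1), a test with controls $Z\in\mathcal Z$ selects $l$ if $\Delta_{l,Z}\gtrsim\kappa_nr_n$, and does not select $l$ if $\Delta_{l,Z}\lesssim r_n$. Parts (i) and (ii) of Proposition 3.2 give $A_0\subseteq S_{(1)}\subseteq A$. By part (i) and induction, every $S_{(k)}$ belongs to $\mathcal Z$. By part (iii), every stage that begins with a signal missing adds a signal, so $S^*\subseteq S_{(p^*)}$. By part (i), nothing is added after that. This proves (3.4).

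On the event in (3.4), $\mathrm{TPR}_n=1$, $\mathrm{FPR}_n\le p^{**}/(p_n-p^*)$ and $\mathrm{FDR}_n=0$. All three rates lie in $[0,1]$, so (i)–(iv) follow. ∎

**Proof of Proposition 3.3.** *The design.* Let $q=p^{**}=\lfloor n^{B_{p^{**}}}\rfloor$, $\alpha=1/(4\sqrt q)$ and $\omega=(1-1/q)/4$. Let $X_1,U,N,W$ be uniform on $[0,1]$, and let $F$ be an event of probability $1/q$. These objects and all the random choices below are independent.

- $X_2$ equals $X_1$ or $U$, each with probability $1/2$.
- On $F$, the $q$ variables $X_3,\dots,X_{q+2}$ all equal $W$. Off $F$, each of them equals $U$, $N$ or $1-N$ with probabilities $\alpha$, $\alpha/2$ and $\alpha/2$, and is otherwise a fresh uniform variable.
- All remaining covariates equal $N$. The assumptions place no restriction on dependence among noise variables.

Every covariate is uniform. With $h(x)=\sqrt{12}\,(x-1/2)$ and an independent random sign $\varepsilon$, set
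$$Y=h(X_2)-\tfrac12h(X_1)+\varepsilon.$$

*The assumptions.* The mean-zero splines have an orthonormal basis that contains $h$ and consists of functions that are even or odd about $1/2$. Given the random choices, any two covariates are equal, mirror images, or independent. Hence $Eg(X_j)\tilde g(X_k)=0$ for distinct basis functions $g,\tilde g$ and all $j,k$.

For a basis function $g$, put $e=1$ if $g$ is even and $e=0$ if it is odd. The covariance matrix of $g(X_1),\dots,g(X_{q+2}),g(N)$ has unit diagonal. Its other nonzero entries are as follows, where $j\ne k$ range over $3,\dots,q+2$.

| Pair | Covariance |
|---|---|
| $X_1,X_2$ | $1/2$ |
| $X_2,X_j$ | $\omega/(2\sqrt q)$ |
| $N,X_j$ | $e\omega/\sqrt q$ |
| $X_j,X_k$ | $1/q+(1+e)(1-1/q)\alpha^2\le2/q$ |

The first three rows contribute spectral norm at most $1/2+\omega/2+\omega\le7/8$. The last contributes eigenvalues in $[-2/q,2]$. So all eigenvalues lie in $[1/8-2/q,\,4]$, which gives Assumption 10.

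For every $Z\subseteq A=\{1,\dots,q+2\}$, the projection $\Pi_ZY$ is a linear combination of the $h(X_j)$, $j\in Z$. Since $h$ is odd, $E(h(X_j)\mid N)=0$ for $j\in A$. Thus $\theta_{l,Z}=0$ for $l\notin A$, which gives Assumption 11.

Each $E(Y\mid X_j)$ is a multiple of $h(X_j)$. We have $\theta_1=0$, $\theta_2=3/4$, and $\theta_j=\omega/(2\sqrt q)\gg\kappa_nr_n$ for $3\le j\le q+2$. So $X_1$ is a hidden signal, and we may take $A_0=\{2,\dots,q+2\}$. The other assumptions are immediate.

*Stage 1.* Since $f$ is bounded, (3.2) holds for $Z=\emptyset$ with $\gamma=1$. Also $\Delta_{l,\emptyset}=0$ for $l\notin A_0$. Propositions 3.1 and 3.2(ii) show that $S_{(1)}=A_0$ with probability tending to one.

*Stage 2.* Fix $Z=A_0$ and $l\notin A$, so that $E(bu)=0$. Write $\bar g=q^{-1/2}\sum_{j=3}^{q+2}g(X_j)$. By symmetry among the pseudo-signals, for every even mean-zero spline $g$ of unit norm,
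$$\Pi_ZY=\beta_1h(X_2)+\lambda_1\bar h,\qquad\Pi_Zg(N)=\beta_2g(X_2)+\lambda_2\bar g.$$
The table and the $2\times2$ normal equations give
$$\lambda_1=\frac{\omega/8}{E\bar h^2-\omega^2/4},\qquad\lambda_2=\frac{\omega}{E\bar g^2-\omega^2/4},\qquad\beta_1=\frac34-\frac{\lambda_1\omega}2.$$
As $E\bar h^2$ and $E\bar g^2$ lie in $[1,3]$, we have $\lambda_1\propto1$, $\lambda_2\propto1$ and $|\beta_1|\lesssim1$.

On $F$ we have $\bar h=\sqrt q\,h(W)$ and $\bar g=\sqrt q\,g(W)$. Hence $u^2\gtrsim q$ on $F\cap\{|W-1/2|\ge1/4\}$. Given $F$ and $W$, the residual $g^\perp=g(N)-\Pi_Zg(N)$ has mean $-\lambda_2\sqrt q\,g(W)$. If $g$ vanishes on $[1/4,3/4]$, Jensen's inequality therefore gives
$$E\big[(g^\perp u)^2\big]\gtrsim\Pr(F)\cdot q\cdot q=q.$$
There are at least $cm$ orthonormal such splines $g_i$: symmetrize the B-splines supported in $[0,1/4]$, impose mean zero on their span, and take an orthonormal basis. The vector $(g_i^\perp)_i$ has the form $Lb$ and has covariance $LL'\preceq I$. So $|b|^2\ge\sum_i(g_i^\perp)^2$, and
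$$\nu:=E|bu|^2\gtrsim qm.$$

Let $T=|nE_n(bu)|^2$, so that $ET=n\nu$. By (A.2), $|bu|\lesssim D\ll\sqrt n$. Expanding the fourth moment of a sum of independent centered vectors gives
$$ET^2\le3(n\nu)^2+nE|bu|^4\le3(n\nu)^2+CD^2n\nu\le4(n\nu)^2.$$
The Paley–Zygmund inequality, $\Pr(T\ge ET/2)\ge(ET)^2/(4ET^2)$, shows that with probability at least $1/16$,
$$|E_n(bu)|^2\ge\frac{\nu}{2n}\gtrsim\frac{qm}n\gg t_n^2.$$
Proposition 3.1(i) does not require (3.2), so $\hat{\mathcal X}_{l,A_0}>\varsigma_n$ with probability at least $1/16-o(1)$. All noise variables share this statistic. Intersecting with the event $S_{(1)}=A_0$ completes the proof. ∎
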